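# A DIRECT PROOF OF GLOBAL OPTIMALITY CONDITIONS FOR A CLASS OF POLYNOMIAL INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, Wu and Li used abstract convexity to obtain a sufficient global optimality condition for minimizing a separable polynomial plus a quadratic function over $\{0,1,\dots,J\}^n$. We prove their theorem, with the same hypotheses, by one expansion and one termwise inequality. Their necessary condition follows from a case of equality. The inequality also certifies a minimizer in one of their examples at which the sufficient condition fails.

*Mathematics Subject Classification.* 90C10, 90C26, 90C46.

*Key words and phrases.* Global optimality conditions, polynomial integer programming, quadratic lower bound.

## 1. Introduction

The subject of this note is the polynomial integer program

$$
(POP)_I\qquad
\begin{aligned}
\min\quad & f(x)=\sum_{i=1}^n p_i(x_i)+\frac12x^TAx+a^Tx\\
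\text{s.t.}\quad & x\in U_I=\{0,1,\dots,J\}^n,
\end{aligned}
$$

where $p_i(t)=\sum_{k=3}^m b_i^{(k)}t^k$ has real coefficients, $A=(a_{ij})$ is a real symmetric $n\times n$ matrix, $a\in\mathbb R^n$, and $J\ge1$ is an integer. The main theorem of Quan, Wu and Li [7, Theorem 3.1] states that a feasible point $\bar x$ is a global minimizer whenever an explicit matrix $M$, computed from $\bar x$, is positive semidefinite. They also show that the diagonal of $M$ is nonnegative at every global minimizer [7, Theorem 3.2].

Conditions of this kind have been reached by several methods. Beck and Teboulle [2] used convex duality for binary quadratic problems. Jeyakumar, Rubinov and Wu [6] used the $L$-subdifferentials of abstract convexity, and Zhang, Wang and Ma [8] extended that approach to a class of cubic problems. For box or binary constraints, Jeyakumar and Huy [4] and Jeyakumar, Li and Srisatkunarajah [5] construct underestimators and then characterize the global minimizers of those underestimators.

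The proof in [7] uses abstract convexity. It establishes a general optimality lemma, computes an $L$-subdifferential, characterizes membership in an $L$-normal cone, and finds an $L$-subgradient whose negative lies in that cone. In effect, it removes the cross terms of $f$, keeps the terms of high degree, and studies the resulting separable problem.

Our purpose is to give a shorter proof by making the opposite choice. We keep the cross terms and bound each univariate remainder by a parabola. The resulting lower bound for $f(x)-f(\bar x)$ is the quadratic form of $M$ itself, so there is no auxiliary problem to study. The lemma and both propositions of [7] become unnecessary, and no convexity, differentiation or duality is used.

The conditions and the constants in them are due to [7]. The expansion we use appears there in the proof of the necessary condition, and our lower bound is implicit in the two estimates behind the sufficient condition. Diagonal perturbation of a quadratic objective goes back at least to Hammer and Rubin [3]. Decompositions into a nonnegative separable part and a nonnegative quadratic part are studied over $\mathbb R^n$ by Ahmadi, Dibek and Hall [1]. Our contribution is the direct argument. We know of no shorter proof, although one this elementary may have been noticed before.

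Section 2 fixes the notation. Section 3 proves the sufficient and the necessary condition and compares them. Section 4 contains two examples.

## 2. Preliminary

For symmetric matrices, $B\preceq C$ means that $d^TBd\le d^TCd$ for all $d\in\mathbb R^n$. We write $\operatorname{diag}(v)$ for the diagonal matrix whose diagonal is the vector $v$, and $\operatorname{diag}(A)$ for the diagonal part of $A$.

Given $\bar x\in U_I$, put $c=a+A\bar x$ and, for $i=1,\dots,n$,

$$
r_i(t)=p_i(t)-p_i(\bar x_i)+c_i(t-\bar x_i), \tag{1}
$$

$$
\alpha_i=\min\left\{\frac{r_i(t)}{(t-\bar x_i)^2}\;:\;t\in\{0,1,\dots,J\},\ t\ne\bar x_i\right\}. \tag{2}
$$

Let $\alpha=(\alpha_1,\dots,\alpha_n)^T$ and $M=\frac12A+\operatorname{diag}(\alpha)$.

**Remark 1.** Cancelling a factor $t-\bar x_i$ turns the quotient in (2) into

$$
\frac{(a+A\bar x)_i+\sum_{k=3}^m b_i^{(k)}\left(t^{k-1}+t^{k-2}\bar x_i+\dots+\bar x_i^{k-1}\right)}{t-\bar x_i}.
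$$

Thus $\alpha$ is exactly the vector $\alpha_{\bar x}$ of [7, (6)–(7)].

## 3. Global optimality conditions for $(POP)_I$

**Theorem 3.1** (Sufficient condition; [7, Theorem 3.1]). *A point $\bar x\in U_I$ is a global minimizer of $(POP)_I$ provided that*

$$
[SC1]\qquad -\operatorname{diag}(\alpha)\preceq\tfrac12A .
$$

*Proof.* Let $x\in U_I$ and $d=x-\bar x$. For each $i$ we have $r_i(x_i)\ge\alpha_id_i^2$: this follows from (2) if $d_i\neq0$, and both sides vanish if $d_i=0$. Expanding the quadratic part of $f$ about $\bar x$ therefore gives

$$
f(x)-f(\bar x)=\frac12d^TAd+\sum_{i=1}^n r_i(x_i)\;\ge\;\frac12d^TAd+\sum_{i=1}^n\alpha_id_i^2=d^TMd. \tag{3}
$$

By $[SC1]$, the right side is nonnegative. $\square$

This completes the proof of the main theorem. The rest of the section draws further consequences from (2) and (3).

**Remark 2.** Relation (3) holds at every $\bar x\in U_I$, whether or not $[SC1]$ does. Hence $\bar x$ is a global minimizer as soon as

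$$
d^TMd\ge0\quad\text{for all } d\in U_I-\bar x. \tag{4}
$$

Example 1 shows that (4) is strictly weaker than $[SC1]$, although in general it can be harder to check.

**Corollary 1.** *Let $\bar x\in U_I$. In each of the following cases, $-\operatorname{diag}(\gamma)\preceq\frac12A$ implies that $\bar x$ is a global minimizer.*

*(i) All $b_i^{(k)}$ vanish, and*

$$
\gamma_i=\begin{cases}\min\{c_i,\ c_i/J\},&\bar x_i=0,\\ \min\{-c_i,\ -c_i/J\},&\bar x_i=J,\\ -|c_i|,&0<\bar x_i<J.\end{cases}
$$

*(ii) $J=1$, and $\gamma_i=(1-2\bar x_i)\big(c_i+\sum_{k=3}^m b_i^{(k)}\big)$.*

*Proof.* It suffices to check that $\gamma=\alpha$.

In case (i), the quotient in (2) is $c_iu$ with $u=1/(t-\bar x_i)$, so its minimum occurs at an extreme value of $u$. In the three listed situations, the extreme values are $\{1/J,1\}$, $\{-1,-1/J\}$ and $\{-1,1\}$, respectively.

In case (ii), the only admissible $t$ is $1-\bar x_i$. Then $t-\bar x_i=1-2\bar x_i=\pm1$ and $t^k-\bar x_i^k=t-\bar x_i$, and substitution in (2) gives $\gamma_i$. $\square$

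Cases (i) and (ii) are conditions $[SC2]$ and $[SC3]$ of [7], and their common special case is $[SC4]$.

We turn to the necessary condition. The argument is essentially that of [7], read as a case of equality in (3).

**Theorem 3.2** (Necessary condition; [7, Theorem 3.2]). *Every global minimizer $\bar x$ of $(POP)_I$ satisfies*

$$
[NC1]\qquad -\operatorname{diag}(\alpha)\preceq\tfrac12\operatorname{diag}(A).
$$

*Proof.* Fix $i$, let $t$ attain the minimum in (2), and obtain $x$ from $\bar x$ by replacing $\bar x_i$ with $t$. Equality then holds in (3), so

$$
0\le f(x)-f(\bar x)=\left(\tfrac12a_{ii}+\alpha_i\right)(t-\bar x_i)^2 .
$$

Since $t\ne\bar x_i$, we get $-\alpha_i\le\frac12a_{ii}$. $\square$

**Corollary 2.** *In either case of Corollary 1, a global minimizer $\bar x$ satisfies $-\operatorname{diag}(\gamma)\preceq\frac12\operatorname{diag}(A)$.*

*Proof.* Apply Theorem 3.2 and the equality $\gamma=\alpha$. $\square$

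This recovers $[NC2]$ and $[NC3]$ of [7]. It also gives $[NC4]$ once a misprint is corrected (see Example 2).

In terms of $M$, condition $[SC1]$ says that $M$ is positive semidefinite, while $[NC1]$ says that its diagonal is nonnegative. So $[SC1]$ implies $[NC1]$. If $A$ is diagonal, the two coincide and characterize global optimality.

**Remark 3.** The proofs of the two theorems use neither the polynomial form of the $p_i$ nor integrality. They apply to arbitrary functions $p_i:S_i\to\mathbb R$ and the feasible set $S_1\times\dots\times S_n$, where each $S_i\subset\mathbb R$ is finite with at least two elements. The minimum in (2) is then taken over $S_i\setminus\{\bar x_i\}$.

## 4. Numerical examples

The first example applies Remark 2. The second shows that $\operatorname{diag}(A)$ cannot be replaced by $A$ in Corollary 2.

**Example 1.** Take the data of [7, Example 1]: $n=3$, $J=2$,

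$$
p_1(t)=2t^3+t^4,\qquad p_2(t)=-3t^3+2t^4,\qquad p_3(t)=t^3-3t^4,
$$

$$
A=\begin{pmatrix}3&2&-1\\2&2&2\\-1&2&-1\end{pmatrix},\qquad a=(1,-4,1)^T .
$$

At $\bar x=(0,0,2)^T$ we have $c=(-1,0,-1)^T$. The quotients in (2) form the sets $\{2,\frac{15}2\}$, $\{-1,2\}$ and $\{\frac{21}2,39\}$. Hence

$$
\alpha=\left(2,-1,\tfrac{21}2\right)^T,\qquad
M=\begin{pmatrix}\frac72&1&-\frac12\\1&0&1\\-\frac12&1&10\end{pmatrix}.
$$

The leading $2\times2$ minor of $M$ is $-1$, so $[SC1]$ fails, as observed in [7]. However, every $d\in U_I-\bar x$ has the form $(u,v,-w)^T$ with $u,v,w\in\{0,1,2\}$, and

$$
d^TMd=\tfrac72u^2+2uv+uw+2w(5w-v).
$$

Each of the four terms is nonnegative. Thus (4) holds and certifies that $\bar x$ is a global minimizer.

**Example 2.** Minimize $f(x)=x_1x_2$ over $\{0,1\}^2$, so that $p_1=p_2=0$, $a=0$ and $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The origin is a global minimizer, and there $\alpha=\gamma=0$. Corollary 2 holds with equality.

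Condition $[NC4]$ is printed in [7, Corollary 6] with $\frac12A$ on the right. Here it would read $0\preceq\frac12A$, which is false. Its right side should be $\frac12\operatorname{diag}(A)$, as in Corollary 2.
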